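# Detection Limits for Doubly Robust Tests with Learned Kernels on Finite Outcome Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest distributional treatment effect that can be detected from $n$ observations when the outcome kernel must be learned and the nuisance models are black boxes. We consider a binary treatment with overlap, an outcome with $L$ values, and a kernel class that can separate every subset of outcomes. When the propensity error bound $\epsilon_\pi$ is at most the outcome-model error bound $\epsilon_\mu$, we determine the minimax separation rate, in the worst case over fitted models, up to universal constants. Otherwise we determine it up to a factor of order at most $\sqrt{\log n}$. The rate can exceed the sum of the exact-nuisance rate and the doubly robust bias $\epsilon_\pi\epsilon_\mu$ by a power of $n$. Both terms can vanish while effects of constant size remain undetectable. For $\epsilon_\pi\le\epsilon_\mu$, retaining a vanishing exact-nuisance rate requires $\epsilon_\pi\epsilon_\mu=O(n^{-1/2})$, however slow that rate is, unless inverse-propensity weighting alone already attains it.

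## 1 Introduction

Token sequences, graphs and quantised images take values in very large finite sets. To test whether a treatment changes the law of such an outcome, Leman et al. (2026) learn a deep kernel and evaluate a doubly robust statistic on held-out data. Under regularity conditions, their test is valid when the product of the nuisance errors is $o(n^{-1/2})$ (their Theorem 4.3). Their uniform bound for the learning criterion is the sum of a sampling term and nuisance terms (their Theorem 4.4). We ask how far guarantees of this kind can be improved by any test.

Each source of difficulty is understood on its own. For a kernel chosen in advance, the effect can be estimated with error $n^{-1/2}+\epsilon_\pi\epsilon_\mu$. With exact nuisances and a rich kernel class on $L$ outcomes, the problem is as hard as comparing two discrete distributions. The separation rate $\rho_0$ for that problem is given by (Chan et al., 2014)
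$$
\rho_0^2:=\frac{\sqrt L}{n}+\frac{L}{n^{3/2}} .
$$
One might therefore expect a well-designed test to detect effects of size $\rho_0+\epsilon_\pi\epsilon_\mu$. Since $\rho_0\gg n^{-1/2}$ for large $L$, the root-$n$ product condition would then be far stronger than necessary.

We show that this expectation is false. We work with a binary treatment under overlap, impose no smoothness on the nuisances, and take the worst case over fitted models. Up to logarithms and truncation at one, the squared separation rate is
$$
\rho_0^2+\epsilon_\pi^2\epsilon_\mu^2+\min\Big\{\epsilon_\pi\epsilon_\mu\Big(\sqrt{L/n}+L/n\Big),\ \epsilon_\pi^2\big(1+L/n\big)\Big\}.
$$
In the last term, the nuisance error multiplies the cost of learning.

In this setting, (i) we determine the rate, including its logarithms, when $\epsilon_\pi\le\epsilon_\mu$, and to within $O(\sqrt{\log n})$ otherwise; (ii) for $\epsilon_\pi\le\epsilon_\mu$, we characterise when nuisance error leaves the rate unchanged; (iii) under the same ordering, we show that the outcome model does not improve the rate once $L\ge n\log(e+n)$; and (iv) we show that any additive guarantee needs a sampling term of order $\min\{1,\sqrt{L/n}\}$, up to a logarithm. The ordering $\epsilon_\pi\le\epsilon_\mu$ is natural here, since the propensity is a scalar regression while the outcome model describes a whole conditional law.

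Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the rate, Section 5 draws its consequences, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Related Work

Martinez-Taboada et al. (2023) and Fawkes et al. (2024) construct doubly robust tests with prescribed kernels. Zenati and Gretton (2026) learn witness locations, and Leman et al. (2026) learn deep kernels following Liu et al. (2020). Without confounding, Kübler et al. (2022) test with a learned witness, and Gerber et al. (2023) show that learned classifiers attain or nearly attain minimax rates. We study the minimax rate when learning and confounding are both present.

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the errors of the fitted nuisances are constrained. Jin and Syrgkanis (2024) show that the product of errors is optimal for estimating an average treatment effect in this framework. Their result corresponds to our term $\epsilon_\pi^2\epsilon_\mu^2$. Hiding a confounder in a fine partition of the covariate space goes back to Robins and Ritov (1997).

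The closest technical work is on tolerant testing, where the null allows two laws to differ by $t$ in $\ell_1$. Canonne et al. (2022) determine its sample complexity up to a factor $\log L$, and Kania et al. (2025) treat Gaussian and smooth models. The expression $t(\sqrt{L/n}+L/n)$ is a restatement of the bound of Canonne et al. Combined with our reduction in Appendix A.1, their test would give our first upper bound without its logarithmic gain. Their lower bound does not transfer directly, because confounding cannot produce every bias in an $\ell_1$ ball. The propensity error also imposes a constraint of Hellinger type, related to the tolerances studied by Daskalakis et al. (2018). We show how confounding can imitate a contrast that obeys both constraints, and we prove the two-sample bounds needed under them. The Fourier and moment-matching methods that we use descend from Lepski et al. (1999), Wu and Yang (2016) and Canonne et al. (2022).

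## 3 Testing with Black-Box Nuisances

**Problem Setting.** We observe $n$ i.i.d. copies of $O=(X,A,Y)\sim P$, with $X\in[0,1]$, $A\in\{0,1\}$ and $Y\in\mathcal Y=\{1,\dots,L\}$, where $L\ge2$. The propensity satisfies $\pi_0(a\mid x)\in[1/4,3/4]$, and $Q(\cdot\mid a,x)$ is the conditional outcome law. Under the usual identification assumptions, the interventional laws are $P_Y^a=\mathbb E\,Q(\cdot\mid a,X)$. We test
$$
H_0:\Delta=0,\qquad\text{where }\Delta=\Delta(P):=P^1_Y-P^0_Y\in\mathbb R^L .
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\delta_y$ is a point mass.

**Kernel Class.** For positive-semidefinite kernels $\{k_\theta:\theta\in\Theta\}$ and $\nu\in\mathbb R^L$, write $\|\nu\|_\theta^2=\sum_{y,y'}\nu(y)\nu(y')k_\theta(y,y')$. Thus $\|\Delta\|_\theta$ is the maximum mean discrepancy (MMD) between the interventional laws.

**Assumption 3.1 (Rich kernel class).** Every kernel satisfies $k_\theta(y,y)\le1$. For every $S\subseteq\mathcal Y$ there is a $\theta$ such that $\|\nu\|_\theta\ge|\nu(S)|/2$ for all $\nu$ of total mass zero.

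For vectors of total mass zero, this gives
$$
\|\nu\|_1/4\le\sup_\theta\|\nu\|_\theta\le\|\nu\|_1. \tag{1}
$$
We can therefore measure the largest MMD in the class by $\|\Delta\|_1$.

The kernels of Leman et al. (2026, Eq. 4) satisfy the assumption with one unrestricted scalar feature. Take $\Theta=[0,1]^L$ and
$$
k_\theta(y,y')=(1-w)e^{-(\theta_y-\theta_{y'})^2}+w\,k^{\rm char}(y,y'),
$$
where $w\le1/2$ and $k^{\rm char}(y,y)\le1$. Then $\theta=\mathbf 1_S$ gives $\|\nu\|_\theta^2\ge(1-e^{-1})\nu(S)^2$. In this example $L$ is the parameter dimension.

**Nuisance Errors.** A *fit* is a fixed pair $(\hat\pi,\hat Q)$, consisting of a propensity with values in $[1/4,3/4]$ and a conditional outcome law. Given $\epsilon_\pi,\epsilon_\mu\in[0,1]$, let $\mathcal P$ contain the laws with
$$
\mathbb E\sum_a\Big\{\frac{\pi_0(a\mid X)}{\hat\pi(a\mid X)}-1\Big\}^2\le\epsilon_\pi^2,\qquad
\sup_\theta\mathbb E\sum_a\big\|(\hat Q-Q)(\cdot\mid a,X)\big\|_\theta^2\le\epsilon_\mu^2 .
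$$
These are the errors in Theorem 4.4 of Leman et al. for the two deterministic interventions. We write $\tau:=\epsilon_\pi\epsilon_\mu$.

**Separation Rate.** A possibly randomised test is *valid* if it rejects with probability at most $0.05$ under every $P\in\mathcal P$ with $\Delta=0$. It *detects* $\rho$ if it rejects with probability at least $0.95$ under every $P\in\mathcal P$ with $\|\Delta\|_1>\rho$. Let $\rho^*\le2$ be the infimum of those $\rho$ for which every fit admits a valid test that detects $\rho$. The test may know the fit and the error bounds. It may also reuse observations, refit the nuisances and spend unlimited computation.

## 4 The Minimax Separation Rate

For $t\in[0,1]$, define
$$
K(t):=\log(e+nt^2),\qquad \sigma(t):=\sqrt{\frac{L}{nK(t)}} .
$$
The two interaction terms and the rate are
$$
I_{\rm DR}:=\tau\{\sigma(\tau)+\sigma(\tau)^2\},\qquad I_{\rm IPW}:=\epsilon_\pi^2\{1+\sigma(\epsilon_\pi^2)^2\},
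$$
$$
\mathcal R^2:=\min\big\{1,\ \rho_0^2+\tau^2+\min(I_{\rm DR},I_{\rm IPW})\big\}.
$$

**Theorem 4.1 (Separation rate).** In the setting of Section 3, under Assumption 3.1,
$$
\mathcal R\sqrt{K(\tau)/\log(e+n)}\ \lesssim\ \rho^*\ \lesssim\ \mathcal R .
$$
Moreover, $\rho^*\asymp\mathcal R$ if $\epsilon_\pi\le\epsilon_\mu$, or if $L\log(e+n)\le n$, or if $\tau\le n^{-1/2}$.

Appendix A.6 deduces the theorem from the three propositions below. The general bounds also match when $\tau\ge n^{-1/2+\gamma}$ for a fixed $\gamma>0$, with a constant depending on $\gamma$.

**Held-Out Tests.** Each observation defines an inverse-propensity-weighted (IPW) signed measure and a doubly robust one:
$$
M^{\rm IPW}=\frac{2A-1}{\hat\pi(A\mid X)}\,\delta_Y,
$$
$$
M^{\rm DR}=\frac{2A-1}{\hat\pi(A\mid X)}\{\delta_Y-\hat Q(\cdot\mid A,X)\}+\hat Q(\cdot\mid1,X)-\hat Q(\cdot\mid0,X).
$$
The kernel embedding of $M^{\rm DR}$ is the pseudo-feature of Leman et al. Our tests draw signed outcomes from these measures, learn a witness function, and sum it over a held-out fold.

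**Proposition 4.2 (Upper bounds).** Under Assumption 3.1, for every fit:

1. A valid test based on $M^{\rm DR}$ detects some $\rho$ with $\rho^2\lesssim\rho_0^2+\tau^2+I_{\rm DR}$.
2. A valid test based on $M^{\rm IPW}$ detects some $\rho$ with $\rho^2\lesssim\rho_0^2+I_{\rm IPW}$.

Appendices A.1–A.3 give the constructions. Informally, a bounded witness learned from an effect of size $\rho$ may carry a signal of only $\rho^2/(\rho+\sigma+\sigma^2)$, while confounding can shift its mean by $\tau$. Equating the two gives $\rho^2\asymp\tau^2+I_{\rm DR}$.

**Confounding That Imitates an Effect.** For a pair $\nu=(\nu_0,\nu_1)$ of probability vectors, write $\bar\nu=(\nu_0+\nu_1)/2$ and $H^2(\nu)=\|\sqrt{\nu_1}-\sqrt{\nu_0}\|_2^2$.

**Proposition 4.3 (Causal embedding).** Suppose Assumption 3.1 holds and $\tau>0$, and fix a probability vector $\nu_*$. There are a fit and laws $P_\nu$, indexed by pairs $\nu$, with the following properties.

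1. $\Delta(P_\nu)=(\nu_1-\nu_0)/16$. An observation from $P_\nu$ can be simulated, without knowing $\nu$, from two draws from each $\nu_a$.
2. $P_\nu\in\mathcal P$ if $\epsilon_\pi\le\epsilon_\mu$ or if $\|\bar\nu-\nu_*\|_1\le\epsilon_\mu/3$.
3. If, in addition, $\|\nu_1-\nu_0\|_1\le\tau/2$ and $H^2(\nu)\le\epsilon_\pi^2/4$, then every valid test rejects with probability at most $0.05$ under $P_\nu$.

Appendix A.4 proves this. A valid test must therefore ignore all such small contrasts. The next result shows that they can look like much larger ones.

**Proposition 4.4 (Indistinguishable contrasts).** There are universal constants $c_1>0$ and $C_1,C_2\ge1$ with the following property. Let $0<t\le\omega\le1$, let $\log(e+nt^2/\omega)\le K\le\log(e+n)$, and put $\sigma=\sqrt{L/(nK)}$. Suppose
$$
nt^2\ge C_1,\qquad t\le\sigma,\qquad t\sigma^2\le1 .
$$
Then there are priors $\Pi_0,\Pi_1$ on pairs $\nu$, and events $E_i$ with $\Pi_i(E_i)\ge0.9$, such that:

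1. The two mixtures of $\nu_0^{\otimes2n}\otimes\nu_1^{\otimes2n}$ are within $0.1$ in total variation.
2. On $E_0$, $\|\nu_1-\nu_0\|_1\le t$ and $H^2(\nu)\le t\min(1,\sigma)$.
3. On $E_1$, $\|\nu_1-\nu_0\|_1^2\ge c_1t(\sigma+\sigma^2)$.
4. If $\omega=t$ or $LK\le n$, then some fixed probability vector $\nu_*$ satisfies $\|\bar\nu-\nu_*\|_1\le C_2t$ on both events.

Appendix A.5 constructs the priors.

## 5 Consequences for Learned Kernel Tests

Assumption 3.1 is in force throughout this section, and the corollaries are proved in Appendix A.7.

**Examples.** Table 1 evaluates Theorem 4.1 at $\epsilon_\pi=\epsilon_\mu=n^{-1/6}$. For every fixed kernel, the MMD is then estimable with error $n^{-1/3}$. In the last row, exact nuisances would also permit a vanishing rate. With both difficulties present, some effects of constant size cannot be detected.

| $L$ | Exact nuisances, $\rho_0$ | Additive guess, $\rho_0+\tau$ | Minimax rate, $\rho^*$ |
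|---|---|---|---|
| $n^{1/2}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-7/24}(\log n)^{-1/4}$ |
| $n$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/6}(\log n)^{-1/4}$ |
| $n^{7/5}$ | $n^{-1/20}$ | $n^{-1/20}$ | $1$ |

*Table 1: Orders of the separation rate when both nuisance error bounds equal $n^{-1/6}$.*

**Necessity of the Product Rate.** The root-$n$ threshold persists even when $\rho_0$ decays arbitrarily slowly.

**Corollary 5.1.** Along any sequence with $\epsilon_\pi\le\epsilon_\mu$ and $\rho_0\to0$, we have $\rho^*=O(\rho_0)$ if and only if
$$
\min\Big\{\sqrt n\,\epsilon_\pi\epsilon_\mu,\ \frac{n\epsilon_\pi^2}{\sqrt{\min(L,n)}}\Big\}=O(1).
$$
When the second entry is bounded, the IPW test attains $O(\rho_0)$ without an outcome model.

**Loss of Double Robustness.** On large outcome spaces, the product of errors disappears from the rate.

**Corollary 5.2.** If $L\ge n\log(e+n)$, then for every $\epsilon_\mu\in[\epsilon_\pi,1]$,
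$$
\rho^*\asymp\min\Big\{1,\ \frac{\sqrt L}{n^{3/4}}+\epsilon_\pi\sqrt{\frac{L}{n\log(e+n\epsilon_\pi^4)}}\Big\}.
$$
The IPW test attains this rate.

In this regime, an outcome model as accurate as the propensity model gives the same worst-case rate as no outcome model.

**Additive Guarantees.** The sampling term of Leman et al. has order $\sqrt{d_\Theta/n}$ up to logarithms, where $d_\Theta$ is the parameter dimension. For our example class with $d_\Theta=L$, testing with exact nuisances achieves the smaller rate $\rho_0$. No additive guarantee can retain that improvement.

**Corollary 5.3.** Fix $n$, $L$ and $B\ge1$. If $\rho^*\le a+B\epsilon_\pi\epsilon_\mu$ for all $\epsilon_\pi,\epsilon_\mu\in[0,1]$, then
$$
a\gtrsim B^{-1}\min\Big\{1,\sqrt{\frac{L}{n\log(e+L)}}\Big\}.
$$

## 6 Discussion

Double robustness controls the bias for every kernel in the class. When the useful kernel must be found from data, however, a small bias concentrated on a few outcomes can look like a large effect spread over many. Our lower bounds apply to every test, so changing the learning criterion, the optimiser or the sample split cannot remove the resulting loss.

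The lower bounds use particular fits and nonsmooth nuisances. Smoothness or a smaller kernel class may permit better rates. Our tests need the error bounds as inputs, and their level is controlled on average over the learning folds. We do not claim that the studentised statistic of Leman et al. attains the rate. Finally, Theorem 4.1 leaves a gap of at most $O(\sqrt{\log n})$ when $\epsilon_\mu<\epsilon_\pi$, $L\log(e+n)>n$, and $\sqrt n\,\tau$ exceeds one but grows more slowly than every power of $n$.

## Appendix A: Theoretical Results and Proofs

Auxiliary notation in Sections A.4–A.7 is local to each section.

### A.1 Reduction to Signed Counts

**Bias.** Put $\alpha_a(x)=\pi_0(a\mid x)/\hat\pi(a\mid x)-1$. Conditioning on $X$ gives the usual identity (Leman et al., 2026, Proposition 3.3)
$$
\mathbb EM^{\rm DR}-\Delta=\mathbb E\sum_a(2a-1)\,\alpha_a(X)\,(Q-\hat Q)(\cdot\mid a,X).
$$
This vector has total mass zero, and its $\|\cdot\|_\theta$-norm is at most $\tau$ by Cauchy–Schwarz. By (1),
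$$
\|\mathbb EM^{\rm DR}-\Delta\|_1\le4\tau. \tag{2}
$$
Next, $\mathbb EM^{\rm IPW}=\tilde P^1-\tilde P^0$, where $\tilde P^a=\mathbb E[(1+\alpha_a(X))Q(\cdot\mid a,X)]\ge P_Y^a/3$. Cauchy–Schwarz gives
$$
\{\tilde P^a(y)-P_Y^a(y)\}^2\le3\tilde P^a(y)\,\mathbb E[\alpha_a(X)^2Q(y\mid a,X)].
$$
Also $\|\tilde P^a-P_Y^a\|_1\le\mathbb E|\alpha_a(X)|$. Hence, with $0/0=0$,
$$
\|\mathbb EM^{\rm IPW}-\Delta\|_1\le\sqrt2\,\epsilon_\pi,\qquad
\sum_y\frac{\{\tilde P^1(y)-\tilde P^0(y)\}^2}{\tilde P^1(y)+\tilde P^0(y)}\le6\epsilon_\pi^2\ \text{ under }H_0. \tag{3}
$$

**Poisson counts.** Proposition 4.2 is trivial for $n<200$, since $\rho_0\gtrsim1$ there. Otherwise form three folds with independent $\mathrm{Poi}(n/6)$ sizes. Their total exceeds $n$ with probability at most $2/n\le0.01$, in which case we do not reject. It suffices to obtain error probabilities $0.04$ in the Poisson model.

Let $M$ be either signed measure, so that $\|M\|_1\le10$. Replace each observation by the signed outcome $(y,\pm)$ with probability $\max\{\pm M(y),0\}/10$, and discard it with the remaining probability. In fold $i$, the resulting counts $N^\pm_{i,y}$ are independent $\mathrm{Poi}(\lambda_y^\pm)$ variables. Write
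$$
\lambda_y=\lambda_y^++\lambda_y^-,\qquad d_y=\lambda_y^+-\lambda_y^-,\qquad G_{i,y}=N^+_{i,y}-N^-_{i,y}.
$$
Then $\sum_y\lambda_y\le n$ and $d=(n/60)\,\mathbb EM$. The variable $G_{i,y}$ has mean $d_y$ and variance $\lambda_y$. For $M^{\rm IPW}$, we have $(\lambda^+,\lambda^-)=(n/60)(\tilde P^1,\tilde P^0)$.

**Gaussian representation.** Given a count $N$, let $R(N)$ be the square root of a freshly drawn $\chi^2_{2N+1}$ variable. The Poisson mixture representation of the noncentral chi-squared law gives
$$
N\sim\mathrm{Poi}(\lambda)\quad\Longrightarrow\quad R(N)\overset d=\big|\sqrt{2\lambda}+Z\big|,\qquad Z\sim\mathcal N(0,1). \tag{4}
$$
We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. We also use $\mathbb E(1+|x+Z|)^{-p}\lesssim(1+|x|)^{-p}$ for $0\le p\le6$, which follows from $1+|x|\le(1+|x+Z|)(1+|Z|)$.

Let
$$
b(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-z)^2\cos(zx)\,dz .
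$$
This function is even and positive, and $b(x)\asymp(1+x^2)^{-1}$.

**Lemma A.1 (Deconvolution).** For $T\ge1/3$ there is a smooth even function $h$ with $\mathbb Eh(x+Z)=b(Tx)$ and
$$
|h(x)|\lesssim e^{T^2}(1+|x|)^{-2},\qquad|h'(x)|\lesssim e^{T^2}(1+|x|)^{-3}.
$$

*Proof.* Put $\psi(z)=\frac12(1-z)^2e^{T^2z^2/2}$ and $h(x)=\int_0^1\psi(z)\cos(zTx)\,dz$. The Gaussian characteristic function gives the stated mean.

On $[0,1]$, the function $\psi$ and its first three derivatives are bounded by a polynomial in $T$ times $e^{T^2/2}$. This gives both bounds for $|x|\le1$. For $|x|>1$, integrate by parts twice, using $\psi(1)=0$, to bound $h$. Finally, $h'(x)=-T\int_0^1z\psi(z)\sin(zTx)\,dz$. The function $z\psi(z)$ vanishes at $0$ and $1$, and its derivative vanishes at $1$. Three integrations by parts give the bound on $h'$. ∎

### A.2 The Doubly Robust Test

*Proof of Proposition 4.2(1).* Let $t=\max(\tau,n^{-1/2})$, $K=K(t)$, $\sigma=\sigma(t)$ and $T^2=K/8$. Define the odd functions $F(x)=T\int_0^xh$ and $S(x)=\int_0^xb$. Then $\mathbb EF(x+Z)=S(Tx)$, and $S(x)\asymp\min(x,1)$ for $x\ge0$.

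With $R_y^\pm=R(N^\pm_{1,y})$, define the witness and the statistic
$$
f(y)=F\Big(\frac{R_y^+-R_y^-}{\sqrt2}\Big)F\Big(\frac{R_y^++R_y^-}{\sqrt2}\Big),\qquad V=\sum_yf(y)G_{3,y}.
$$
The formula for $f(y)$ is even in each of $R^+_y$ and $R^-_y$, so the absolute values in (4) can be dropped. Thus $f(y)\overset d=F(u_y+Z)F(v_y+Z')$ for independent standard normal variables $Z,Z'$, where
$$
u_y=\sqrt{\lambda_y^+}-\sqrt{\lambda_y^-},\qquad v_y=\sqrt{\lambda_y^+}+\sqrt{\lambda_y^-}.
$$
Note that $u_yv_y=d_y$ and $u_y^2\le v_y^2\le2\lambda_y$.

*Variance.* Since $T^4e^{4T^2}\lesssim e^K$, Lemma A.1 and the Poincaré inequality give
$$
f(y)^2\lesssim e^K,\qquad\operatorname{Var}f(y)\lesssim e^K(1+|u_y|)^{-4}.
$$
By independence,
$$
\operatorname{Var}V=\sum_y\big\{\lambda_y\mathbb Ef(y)^2+u_y^2v_y^2\operatorname{Var}f(y)\big\}\lesssim e^Kn\lesssim(nt)^2 .
$$

*Mean.* We have $\mathbb EV=\sum_yd_yS(Tu_y)S(Tv_y)\lesssim\|d\|_1$, and every summand is nonnegative. Using $\min(x,1)\ge x/(1+x)$ and then Cauchy–Schwarz,
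$$
\mathbb EV\gtrsim\sum_y\frac{d_y^2}{|d_y|+2v_y/T+T^{-2}}
\ge\frac{\|d\|_1^2}{\|d\|_1+2\sqrt{2Ln}/T+L/T^2}
\gtrsim\frac{\|d\|_1^2}{\|d\|_1+n(\sigma+\sigma^2)} .
$$

*Decision rule.* Under $H_0$, (2) gives $\mathbb EV\lesssim nt$. By Chebyshev's inequality, rejecting when $V>Cnt$ is valid for a large universal $C$. In general, $\|d\|_1\ge(n/60)(\|\Delta\|_1-4\tau)$. The test therefore has the required power once $\|\Delta\|_1^2$ exceeds a large multiple of $t^2+t(\sigma+\sigma^2)$. This quantity is $O(\rho_0^2)$ if $t=n^{-1/2}$, and equals $\tau^2+I_{\rm DR}$ otherwise. ∎

### A.3 The Inverse-Propensity Test

*Proof of Proposition 4.2(2).* Let $K=K(\epsilon_\pi^2)$, $\sigma=\sigma(\epsilon_\pi^2)$ and $T^2=K/8$. Put $L'=\min(L,n)$ and $\Gamma=n\epsilon_\pi^2+\sqrt{L'}$. Define
$$
W_y=T^2h\big(R(N^+_{1,y}+N^-_{1,y})\big),\qquad V=\sum_yW_yG_{2,y}G_{3,y}.
$$
Since $T^4e^{2T^2}\lesssim e^{K/2}$, Lemma A.1 and (4) give
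$$
\mathbb EW_y\asymp\frac1{\lambda_y+1/K},\qquad
\mathbb EW_y^2\lesssim\frac{e^{K/2}}{(1+\lambda_y)^2},\qquad
\operatorname{Var}W_y\lesssim\frac{e^{K/2}}{(1+\lambda_y)^3}.
$$
It follows that
$$
\mathbb EV\asymp\sum_y\frac{d_y^2}{\lambda_y+1/K}\ge\frac{\|d\|_1^2}{n(1+\sigma^2)}.
$$
Using $|d_y|\le\lambda_y$ and $\sum_y\min(1,\lambda_y)\le L'$, we also obtain
$$
\operatorname{Var}V=\sum_y\big\{d_y^4\operatorname{Var}W_y+(2d_y^2\lambda_y+\lambda_y^2)\mathbb EW_y^2\big\}\lesssim e^{K/2}(\mathbb EV+L').
$$
Now $e^{K/2}\le2+\sqrt n\,\epsilon_\pi^2$, so $e^{K/2}\sqrt{L'}\le2\Gamma$. Hence $\operatorname{Var}V\lesssim\Gamma(\mathbb EV+\Gamma)$.

Under $H_0$, (3) gives $\mathbb EV\lesssim\Gamma$, so rejecting when $V>C\Gamma$ is valid for large $C$. By Chebyshev's inequality, this test has the required power once $\mathbb EV$ exceeds a larger multiple of $\Gamma$. By (3), it suffices that $\|\Delta\|_1^2$ exceed a large multiple of $(\Gamma/n)(1+\sigma^2)$. Considering $L\le n$ and $L>n$ separately shows that
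$$
(\sqrt{L'}/n)(1+L/n)\asymp\rho_0^2. \tag{5}
$$
Thus $(\Gamma/n)(1+\sigma^2)\lesssim I_{\rm IPW}+\rho_0^2$. ∎

### A.4 Causal Embedding

*Proof of Proposition 4.3.* Let $X=(Z,U)$ and $Z=(Z^0,Z^1)$, where $Z^0\sim\nu_0$, $Z^1\sim\nu_1$ and $U\sim\mathrm{Unif}[0,1)$ are independent. Encode $X$ in $[0,1)$ by a fixed Borel bijection. Both constructions below take $\hat\pi=1/2$. Under $P_\nu$, the propensity is also $1/2$, and the outcome law does not depend on $U$. We bound outcome errors using $\|\cdot\|_\theta\le\|\cdot\|_1$.

**Hiding a finite type.** For part 3, it suffices to construct a model with covariates $(Z,S)$, where $S$ is finite-valued and independent of $Z$, such that:

- $\Delta=0$;
- both nuisance error bounds hold;
- $(Z,A,Y)$ has the same law as under $P_\nu$.

To see this, write $S$ as a function of a uniform variable. Take that variable to be the fractional part of $JU+\xi_{\lfloor JU\rfloor}$, where $J$ is an integer and $\xi\in[0,1)^J$. For every fixed $\xi$, the type $S$ is then a function of $X$ with the required distribution, so we obtain a null law in $\mathcal P$.

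Now draw $\xi$ uniformly. If the $n$ values of $U$ lie in different cells of length $1/J$, then the types are i.i.d. and independent of the observed covariates. The resulting mixture of null samples is therefore within $n^2/J$ of $P_\nu^{\otimes n}$ in total variation. Letting $J\to\infty$ gives part 3.

**The case $\epsilon_\pi\le\epsilon_\mu$.** Set
$$
\hat Q(\cdot\mid a,z)=\tfrac{17}{32}\delta_{z^a}+\tfrac{15}{32}\delta_{z^{1-a}},
$$
and let $P_\nu$ have $Q=\hat Q$. Parts 1 and 2 are immediate.

Write $p(z)=\nu_0(z^0)\nu_1(z^1)$ and $p'(z)=p(z^1,z^0)$. Let $\gamma=(1-p'/p)_+$, with $\gamma=0$ where $p=0$. This is the Metropolis rejection probability for swapping the two coordinates. In particular, $(1-\gamma)p=\min(p,p')$ is symmetric. Total variation and squared Hellinger distance are subadditive over products, so
$$
\mathbb E\gamma\le\|\nu_1-\nu_0\|_1\le\tau,\qquad
\mathbb E\gamma^2\le4\sum_z(\sqrt p-\sqrt{p'})_+^2=2\|\sqrt p-\sqrt{p'}\|_2^2\le4H^2(\nu)\le\epsilon_\pi^2 .
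$$
Define functions of $z$ by
$$
\alpha=\tfrac12\max\big\{\gamma,\sqrt{\gamma\epsilon_\pi/\epsilon_\mu}\big\},\qquad
\beta=\tfrac18\min\big\{1,\sqrt{\gamma\epsilon_\mu/\epsilon_\pi}\big\}.
$$
Then $\alpha\le1/2$, $\beta\le1/8$ and $\alpha\beta=\gamma/16$. Let $S$ be a uniform sign. Keep the control outcome law unchanged, and put
$$
\pi_0(1\mid z,S)=\frac{1+S\alpha}2,\qquad
Q(\cdot\mid1,z,S)=\hat Q(\cdot\mid1,z)+\beta(S-\alpha)(\delta_{z^1}-\delta_{z^0}).
$$
The propensity lies in $[1/4,3/4]$, and $Q$ is a probability law because $|\beta(S-\alpha)|\le3/16$.

We have $\mathbb P(A=1\mid Z)=1/2$ and $\mathbb E[S\mid Z,A=1]=\alpha$. Hence $(Z,A,Y)$ has the same law as under $P_\nu$. By symmetry,
$$
\Delta=\tfrac1{16}\sum_z(1-\gamma(z))\,p(z)\,(\delta_{z^1}-\delta_{z^0})=0 .
$$
The squared propensity error is
$$
2\mathbb E\alpha^2\le\tfrac12\{\mathbb E\gamma^2+(\epsilon_\pi/\epsilon_\mu)\mathbb E\gamma\}\le\epsilon_\pi^2 .
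$$
The squared outcome error is at most $9\mathbb E\beta^2\le(\epsilon_\mu/\epsilon_\pi)\mathbb E\gamma\le\epsilon_\mu^2$.

**The case $\epsilon_\mu<\epsilon_\pi$.** Set $\hat Q(\cdot\mid a,z)=\frac1{16}\delta_{z^a}+\frac{15}{16}\nu_*$, and let $P_\nu$ have
$$
Q(\cdot\mid a,z)=\tfrac1{16}\delta_{z^a}+\tfrac{15}{16}\bar\nu .
$$
Part 1 holds. The outcome error is at most $\sqrt2\|\bar\nu-\nu_*\|_1$, which gives part 2.

Let $\beta_+$ and $\beta_-$ be the positive and negative parts of $\nu_1-\nu_0$. Each has mass $m\le\tau/4$. Put $p=\epsilon_\pi^2\ge m$ and
$$
q_0=\frac{\bar\nu-(3\beta_++\beta_-)/15}{1-4m/15},\qquad
q_{\pm1}=q_0+\frac4{15p}(\beta_\pm-mq_0).
$$
These are probability vectors, because $\beta_++\beta_-\le2\bar\nu$ and $m\le p$.

Let $S=1,-1,0$ with probabilities $p/2,p/2,1-p$, and set $\pi_0(1\mid z,S)=1/2+S/4$. In the treated arm only, replace $\bar\nu$ by $q_S$. Given $A=1$, the type probabilities become $3p/4,p/4,1-p$. Substitution gives
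$$
\mathbb E[q_S\mid A=1]=\bar\nu,\qquad\mathbb Eq_S=\bar\nu-(\nu_1-\nu_0)/15 .
$$
The first identity shows that the law of $(Z,A,Y)$ is unchanged. The second gives $\Delta=0$.

The squared propensity error is $p/2\le\epsilon_\pi^2$. We also have $\|q_0-\bar\nu\|_1\le m$ and $\|q_{\pm1}-q_0\|_1\le m/p$. By Minkowski's inequality, the outcome error is at most
$$
\sqrt2\,\|\bar\nu-\nu_*\|_1+m+m/\sqrt p\le(\sqrt2/3+1/2)\,\epsilon_\mu\le\epsilon_\mu .\qquad∎
$$

### A.5 Indistinguishable Contrasts

**Lemma A.2 (Weighted extrapolation).** Let $K\ge1$, $D=\lceil700K\rceil$, $j\in\{1,2\}$ and $0<s_*\le\sqrt K/D$. There is a signed measure $w$ on $[0,\sqrt K]$ such that
$$
\int(1+Ks^2)\,d|w|\lesssim(Ks_*^2)^j,
$$
and $\int p\,dw=p(s_*)$ for every even polynomial $p$ of degree at most $2D$ that is divisible by $s^{2j}$.

*Proof.* By the Hahn–Banach and Riesz representation theorems, it suffices to prove $|p(s_*)|\lesssim(Ks_*^2)^j$ for every such $p$ with $|p(s)|\le1+Ks^2$ on $[0,\sqrt K]$. Consider
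$$
\Psi(x)=p(\sqrt K\sin x)\Big(\frac{\sin Dx}{D\sin x}\Big)^2 .
$$
This is a trigonometric polynomial of degree at most $4D$, with a zero of order at least $2j$ at the origin. Moreover,
$$
|\Psi(x)|\le(1+K^2\sin^2x)\min\{1,(D\sin x)^{-2}\}\le2 .
$$
Bernstein's inequality gives $\|\Psi^{(2j)}\|_\infty\le2(4D)^{2j}$, so $|\Psi(x)|\lesssim(Dx)^{2j}$.

At $x_*=\arcsin(s_*/\sqrt K)$, we have $Dx_*\le(\pi/2)Ds_*/\sqrt K\le\pi/2$. The ratio of sines is therefore at least $2/\pi$, and $Dx_*\lesssim\sqrt K s_*$. The claim follows. ∎

*Proof of Proposition 4.4.* Let $\eta>0$ be a small universal constant. Implied constants do not depend on $\eta$. The hypotheses give $\min(n,L)\ge nt^2\ge C_1$, so we may take $n$ and $L$ large.

**Step 1: Poisson intensities.** Define the following quantities according to the value of $\sigma$.

| Case | $j$ | $v$ | $m(s)$ | $g(s)$ |
|---|---|---|---|---|
| $\sigma\le1$ | $1$ | $\sqrt{n/L}$ | $v^2+s^2$ | $2vs$ |
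| $\sigma>1$ | $2$ | $0$ | $s^2$ | $s^2$ |

In both cases $0\le g(s)\le m(s)$ for $s\ge0$. Put $\Lambda=\max(v^2,K)$, and define $s_*>0$ by
$$
(Ks_*^2)^j=\eta t/\sigma^j\le\eta .
$$
For small $\eta$, Lemma A.2 applies and gives $w=w_+-w_-$, with $|w|$ of mass at most $1/2$.

We use $L=nK\sigma^2$ throughout. In the first case we also use $v\sqrt K=1/\sigma$ and $2s\le\sqrt K(K^{-1}+s^2)$. In the second we use $s^4\le Ks^2$ on the support of $w$. Substitution gives
$$
L\int(K^{-1}+s^2)\,d|w|\lesssim\eta nt\min(1,\sigma),\qquad L\int g\,d|w|\lesssim\eta nt, \tag{6}
$$
$$
L\mathcal E\lesssim\eta nt\sqrt{K\Lambda},\qquad\text{where }\ \mathcal E:=g(s_*)^2+\int g^2\,d|w|, \tag{7}
$$
$$
Lm(s_*)\le2n,\qquad Lg(s_*)\asymp n\sqrt{\eta t(\sigma+\sigma^2)}. \tag{8}
$$

Let $F_s$ give probability $1/2$ to each of the two pairs $(m(s)\pm g(s),\,m(s)\mp g(s))$. Let $G_s$ be the point mass at $(m(s),m(s))$. Put $p=\omega n/(4L\Lambda)\le1/4$, and define
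$$
\mu_1=\tfrac12\Big\{F_{s_*}+\int G_s\,dw_++\int F_s\,dw_-\Big\}+p\,\delta_{(\Lambda,\Lambda)}+p'G_{s_*},
$$
$$
\mu_0=\tfrac12\Big\{G_{s_*}+\int F_s\,dw_++\int G_s\,dw_-\Big\}+p\,\delta_{(\Lambda,\Lambda)}+p'G_{s_*},
$$
where $p'\ge0$ makes both total masses one.

Under $\Pi_i$, draw $(\lambda_0(y),\lambda_1(y))\sim\mu_i$ independently over $y\in\mathcal Y$, and set
$$
\ell_a=\lambda_a+4n\delta_1,\qquad M_a=\|\ell_a\|_1,\qquad\nu_a=\ell_a/M_a .
$$

**Step 2: Indistinguishability.** Let $f_i$ be the law of two conditionally independent Poisson counts whose means are drawn from $\mu_i$. Then $f_0\ge p\,\mathrm{Poi}(\Lambda)^{\otimes2}$. Write $x_a=(\lambda_a-\Lambda)/\sqrt\Lambda$. The identity
$$
\sum_{k\ge0}\frac{\mathrm{Poi}(\lambda)(k)\,\mathrm{Poi}(\lambda')(k)}{\mathrm{Poi}(\Lambda)(k)}=e^{(\lambda-\Lambda)(\lambda'-\Lambda)/\Lambda}
$$
and the exponential series give
$$
\chi^2(f_1\|f_0)\le\frac1p\sum_{k,l\ge0}\frac1{k!\,l!}\Big\{\int x_0^kx_1^l\,d(\mu_1-\mu_0)\Big\}^2 .
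$$
By construction,
$$
2(\mu_1-\mu_0)=(F_{s_*}-G_{s_*})-\int(F_s-G_s)\,dw .
$$
The function $s\mapsto\int x_0^kx_1^l\,d(F_s-G_s)$ is an even polynomial of degree at most $2(k+l)$. It is divisible by $g(s)^2$, and hence by $s^{2j}$. All terms with $r:=k+l\le D$ therefore vanish.

For $s\le\sqrt K$, both coordinates satisfy $|x_a|\le3\sqrt K$ on the segment joining the atoms of $F_s$. For $r>D$, a second-order Taylor bound about its midpoint gives
$$
\Big|\int x_0^kx_1^l\,d(F_s-G_s)\Big|\le\frac{g(s)^2}{\Lambda}\,r^2(9K)^{r/2-1}.
$$
Consequently,
$$
\chi^2(f_1\|f_0)\le\frac{\mathcal E^2}{p\Lambda^2K^2}\sum_{r>D}\frac{r^4(18K)^r}{r!}.
$$
Since $r^4\le5^r$, each summand is at most $(90eK/r)^r\le e^{-r}$. The sum is thus at most $e^{-K}$. By (7) and the condition on $K$,
$$
L\chi^2(f_1\|f_0)\lesssim\frac{(L\mathcal E)^2e^{-K}}{\omega n\Lambda K^2}\lesssim\eta^2\,\frac{nt^2}{\omega}\,e^{-K}\le\eta^2 .
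$$
For small $\eta$, the laws $f_0^{\otimes L}$ and $f_1^{\otimes L}$ are within $0.05$ in total variation.

Add an independent $\mathrm{Poi}(4n)$ count at outcome $1$ in each arm. Each arm then contains at least $2n$ points, except with probability at most $1/n$. Given the intensities and the number of points, a random ordering of arm $a$ is an i.i.d. sample from $\nu_a$. Keeping the first $2n$ points gives part 1, since $0.05+4/n\le0.1$ for large $n$.

**Step 3: The small contrast.** Under $\Pi_0$, unequal intensities arise only from $\int F_s\,dw_+$. On the atoms of $F_s$, we have $|\lambda_1-\lambda_0|=2g(s)$ and $(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\le4s^2$. In any normed space,
$$
\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\|x\|}. \tag{9}
$$
Apply (9) to $\ell_0,\ell_1$ in the $1$-norm, and to their square roots in the $2$-norm. Since $M_a\ge4n$, (6) gives
$$
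\mathbb E\|\nu_1-\nu_0\|_1\lesssim\eta t,\qquad\mathbb EH^2(\nu)\lesssim\eta t\min(1,\sigma).
$$
For small $\eta$, Markov's inequality gives part 2 with probability at least $0.95$.

**Step 4: The large contrast.** Since $|m(s)-m(s_*)|\le s^2+K^{-1}$ and $Lp\Lambda\le n$, (6) and (8) give $\mathbb EM_a\lesssim n$. Under $\Pi_1$, the difference $\lambda_1(y)-\lambda_0(y)$ takes each of the values $\pm2g(s_*)$ with probability at least $1/4$. Thus, with probability at least $0.95$, both values occur at least $L/8$ times and $M_0,M_1\lesssim n$.

If $M_1\le M_0$, each occurrence of the positive value has $\nu_1(y)-\nu_0(y)\ge2g(s_*)/M_0$. The other case is symmetric. Hence $\|\nu_1-\nu_0\|_1\gtrsim Lg(s_*)/n$, and (8) gives part 3.

**Step 5: The pooled law.** Suppose $\omega=t$ or $LK\le n$. Put $\ell_*=m(s_*)\mathbf 1+4n\delta_1$, $\nu_*=\ell_*/\|\ell_*\|_1$ and $\bar\ell=(\ell_0+\ell_1)/2$. Under either prior,
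$$
\mathbb E\|\bar\ell-\ell_*\|_1\le L\int(K^{-1}+s^2)\,d|w|+Lp\,|\Lambda-m(s_*)| .
$$
If $\omega=t$, the last term is at most $Lp\Lambda=nt/4$. If $LK\le n$, then $j=1$ and $\Lambda=v^2$, so it is at most $Ls_*^2\le nt$. With (6), the expectation is $O(nt)$.

The differences $\lambda_1(y)-\lambda_0(y)$ are independent and symmetric, so $\mathbb E(M_1-M_0)^2\le2L\mathcal E$. Also
$$
\sqrt{K\Lambda}\le\max(1/\sigma,K)\lesssim nt,
$$
because $1/\sigma\le1/t\le nt$ and $K\lesssim\sqrt n\le nt$. By (7), $\mathbb E|M_1-M_0|\lesssim nt$. Finally,
$$
\Big\|\bar\nu-\frac{\bar\ell}{\|\bar\ell\|_1}\Big\|_1\le\frac{|M_1-M_0|}{M_0+M_1}.
$$
Together with (9), these bounds give $\mathbb E\|\bar\nu-\nu_*\|_1\lesssim t$. For large $C_2$, part 4 holds with probability at least $0.95$ under each prior. Intersecting with the events of Steps 3 and 4 completes the proof. ∎

### A.6 The Separation Rate

*Proof of Theorem 4.1.* The upper bound follows by choosing the better test in Proposition 4.2, together with $\rho^*\le2$. We prove the lower bound term by term.

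**The sampling term.** We use Theorem 1 of Chan et al. (2014). For $\varepsilon$ below a universal constant, distinguishing $\nu_0=\nu_1$ from $\|\nu_1-\nu_0\|_1\ge\varepsilon$ with success probability $2/3$ requires $\Omega(\max\{L^{2/3}\varepsilon^{-4/3},L^{1/2}\varepsilon^{-2}\})$ draws.

The laws $P_\nu$ in the first construction of Section A.4 have exact nuisances, so they lie in $\mathcal P$ for all error bounds. A valid test that detects $\rho$ therefore solves the two-sample problem for every $\varepsilon>16\rho$, using $n$ draws from each law. Hence $\rho^*\gtrsim\min(1,\rho_0)$. This proves the theorem when $\tau\le n^{-1/2}$, since then $\tau^2+I_{\rm DR}\lesssim\rho_0^2$. From now on $\tau>0$.

**The product term.** Take $\nu_1=(\frac12+\frac\tau8,\frac12-\frac\tau8,0,\dots,0)$, and obtain $\nu_0$ by swapping the first two entries. Then $\|\nu_1-\nu_0\|_1=\tau/2$ and $H^2(\nu)\le\tau^2/8\le\epsilon_\pi^2/4$. Proposition 4.3 with $\nu_*=\bar\nu$ gives $\rho^*\ge\tau/32$.

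**A common step for the interaction term.** Let $t\in(0,\tau]$, let $\omega$ and $K$ lie in the ranges of Proposition 4.4, and suppose $t(\sigma+\sigma^2)\le1$. Suppose also that the conclusions of that proposition would imply the condition in Proposition 4.3(2) on both events, and those in Proposition 4.3(3) on $E_0$. We claim that
$$
(\rho^*)^2\gtrsim t(\sigma+\sigma^2). \tag{10}
$$
If $nt^2<C_1$, the right side is $O(\min(1,\rho_0^2))$. If $t>\sigma$, it is at most $2\tau^2$. Both cases are already covered.

Otherwise Proposition 4.4 applies. Consider a valid test that detects some $\rho<\sqrt{c_1t(\sigma+\sigma^2)}/16$, and run it on observations simulated from $P_\nu$. It rejects with probability at most $0.15$ under $\Pi_0$ and at least $0.85$ under $\Pi_1$. This contradicts the total variation bound and proves (10).

We record some monotonicity properties. Convexity gives $(e+x)\log(e+x)\ge e+2x$ for $x\ge0$. Hence $tK'(t)<K(t)$, and $t/K(t)$ is increasing. Both
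$$
\psi(t):=t\{\sigma(t)+\sigma(t)^2\}\qquad\text{and}\qquad\phi(t):=t\min\{1,\sigma(t)\}
$$
are therefore continuous and increasing. For $0<c\le1$, they satisfy $\psi(ct)\ge c\,\psi(t)$ and $\phi(ct)\le\sqrt c\,\phi(t)$.

**The case $\epsilon_\pi\le\epsilon_\mu$.** Let $t_1$ be the largest $t\le\tau$ with $\phi(t)\le\epsilon_\pi^2$. Then $t_1\ge\epsilon_\pi^2$. If $t_1=\tau$, we have $\psi(t_1)=I_{\rm DR}$. Otherwise
$$
\psi(t_1)\ge\max\{\phi(t_1),\psi(\epsilon_\pi^2)\}\ge\epsilon_\pi^2\max\{1,\sigma(\epsilon_\pi^2)^2\}\ge I_{\rm IPW}/2 .
$$
Let $t$ be the largest number at most $t_1/16$ with $\psi(t)\le1$. Then $t\le\tau/2$ and $\phi(t)\le\epsilon_\pi^2/4$. Thus (10) applies with $\omega=1$ and $K=K(t)$, and gives
$$
(\rho^*)^2\gtrsim\psi(t)\gtrsim\min(1,I_{\rm DR},I_{\rm IPW}).
$$

**The case $\epsilon_\mu<\epsilon_\pi$.** Every $t\le\tau/(4C_2)$ satisfies $t\le\min(\tau/2,\epsilon_\pi^2/4)$ and $C_2t\le\epsilon_\mu/3$. The conditions of Proposition 4.3 therefore follow whenever part 4 of Proposition 4.4 is available.

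If $L\log(e+n)\le n$, take the largest such $t$ with $\psi(t)\le1$, and set $\omega=1$ and $K=K(t)$. Then $LK\le n$, and (10) gives $(\rho^*)^2\gtrsim\min(1,I_{\rm DR})$.

In general, take $K=\log(e+n)$, the largest such $t$ with $t(\sigma+\sigma^2)\le1$, and $\omega=t$. Here $\sigma^2=\sigma(\tau)^2K(\tau)/\log(e+n)$, so (10) gives
$$
(\rho^*)^2\gtrsim\frac{K(\tau)}{\log(e+n)}\min(1,I_{\rm DR}).
$$
Combining the three terms proves the theorem. ∎

### A.7 Consequences

*Proof of Corollary 5.1.* Write $x$ and $y$ for the two entries of the minimum. Then $K(\tau)=\log(e+x^2)$ and $K(\epsilon_\pi^2)\le\log(e+y^2)$. The definitions and (5) give
$$
\frac{x\rho_0^2}{\log(e+x^2)}\le I_{\rm DR}\le x\rho_0^2,\qquad
\frac{y\rho_0^2}{\log(e+y^2)}\lesssim I_{\rm IPW}\lesssim y\rho_0^2 .
$$
Also $\tau^2\le\min(x^2\rho_0^2,I_{\rm IPW})$. If $\min(x,y)$ is bounded, then $\mathcal R=O(\rho_0)$. If it diverges along a subsequence, then $\mathcal R/\rho_0\to\infty$ along that subsequence, because $\rho_0\to0$. Theorem 4.1 gives the equivalence, and Proposition 4.2(2) gives the last assertion. ∎

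*Proof of Corollary 5.2.* Here $\sigma(t)\ge1$ for all $t\le1$, and $\tau\ge\epsilon_\pi^2$. With $\psi$ as in Section A.6,
$$
I_{\rm DR}=\psi(\tau)\ge\psi(\epsilon_\pi^2)\ge I_{\rm IPW}\ge\tau^2 .
$$
Thus $\mathcal R^2\asymp\min(1,\rho_0^2+I_{\rm IPW})$, which is the square of the stated rate up to constants. Apply Theorem 4.1 and Proposition 4.2(2). ∎

*Proof of Corollary 5.3.* Let $s$ be the minimum in the statement. For $x\in(0,1]$, take $\epsilon_\pi=\epsilon_\mu=\sqrt{xs}$. Then $n\tau^2\le L$, so $\sigma(\tau)\ge s$ and both interaction terms are at least $xs^2$. Theorem 4.1 gives $a+Bxs\ge c\sqrt x\,s$ for a universal $c\in(0,1]$. Choosing $\sqrt x=c/(2B)$ yields $a\ge c^2s/(4B)$. ∎
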